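# Optimal Model Averaging for Generalized Linear Models: Sharp Dimension Thresholds and the Choice of Penalty

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhang, Yu, Zou, and Liang (2016) choose averaging weights for generalized linear models by a penalized likelihood with penalty factor $\lambda_n$. With $k$ covariates and a fixed number $S$ of candidates, they prove asymptotic optimality when the best approximation error $\xi_n$ dominates $kn^{1/2}$. We study the same criterion for growing $S$, assuming bounded true and quasi-true canonical parameters and bounds on the leverages. For nested candidates with $k=O(n/\log^6 n)$, the choice $\lambda_n=2$ is optimal once the smallest sum of approximation error and dimension dominates $\min(S,\log n)+k^3/n^2$. Correct candidates are allowed. In normal, logistic, and Poisson regression, $\lambda_n=2+1/\log n$ removes the term $k^3/n^2$, provided that $k=o(n^{3/4})$ or the fitted canonical parameters are uniformly $o_p(n/k)$. For arbitrary candidates, $(1+\lambda_n)k=o(\xi_n)$ suffices. Examples show that neither $k^3/n^2$ (for $\lambda_n=2$) nor $(1+\lambda_n)k$ can be lowered in general.

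**KEYWORDS:** Asymptotic optimality; Diverging dimension; Kullback–Leibler loss; Misspecification; Nested models

## 1. Introduction

Model averaging balances approximation error against estimation error continuously, whereas model selection chooses among finitely many such balances. For nested linear models, this can reduce the risk by a fixed proportion (Peng and Yang 2022). A weight choice is called asymptotically optimal if its loss is asymptotically equivalent to that of the best weights.

For least squares, the theory begun by Hansen (2007) and Wan, Zhang, and Zou (2010) is now well developed. Peng, Li, and Yang (2025) prove risk optimality over all nested models when the optimal risk, summed over observations, dominates a power of $\log n$. Peng (2026) bounds the excess loss of Mallows averaging of $S$ affine estimators by $O_p(S)$. These results use the fact that the candidates are affine in the response.

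For generalized linear models (GLMs), Zhang, Yu, Zou, and Liang (2016), hereafter ZYZL, introduced a criterion based on the Kullback–Leibler (KL) loss. They proved its optimality when $kn^{1/2}=o(\xi_n)$, and left open both a growing $S$ and the choice of $\lambda_n$. Later work treats relaxed weight constraints (Ando and Li 2017), Poisson models of diverging dimension (Zou et al. 2022), and Lasso candidates (Yu, Li, and Zhang 2026). The general cross-validation theory of Yu, Zhang, and Liang (2025) lets $S$ grow, but requires an approximation error beyond $n^{1/2}$ even for fixed $S$. Under the condition of ZYZL, estimation error is negligible. Our aim is to cover the case where it is as large as the approximation error, or larger.

Two difficulties arise. First, the maximum likelihood estimator (MLE) must be expanded beyond first order when $k$ is close to $n$, where its remainder need not be uniformly small. Second, the biases of nested GLMs are not residuals of orthogonal projections in a common inner product, so they may partly cancel in an average.

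For the first difficulty, we measure the remainder by a Huber function, which requires only a leverage bound. For the second, we show that cancellation is confined to a limited range of models and control it there by a recursion. The outcome is three optimality theorems, together with matching counterexamples for their dimension terms. To our knowledge, the results for nested GLMs and the logistic and Poisson counterexamples are new.

Section 2 describes the estimator. Section 3 gives the optimality theorems, and Section 4 shows their sharpness. Section 5 concludes. The Appendices list the assumptions and give the proofs.

## 2. Model Averaging Estimation and Weight Choice

Let $y_1,\ldots,y_n$ be independent with densities

$$
\exp\left\{\frac{y_i\theta_{0,i}-b(\theta_{0,i})}{\phi}+c(y_i,\phi)\right\}. \tag{1}
$$

The family is fixed, $\phi$ is known, the natural parameter space $\Theta$ is an open interval, and $b''>0$. Let $X$ be a nonrandom $n\times k$ matrix of full column rank. Candidate $s\in\{1,\ldots,S\}$ uses a nonrandom submatrix $X_s$ with $k_s\ge1$ columns and column space $V_s$. Both $k$ and $S$ may grow with $n$. The vector $\theta_0$ need not lie in any $V_s$.

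Let $\hat\theta_s\in V_s$ be the MLE of $\theta_0$ under candidate $s$. For $w$ in the simplex $\mathcal W=\{w\in[0,1]^S:\sum_sw_s=1\}$, put $\hat\theta_w=\sum_sw_s\hat\theta_s$. The loss is $\mathrm{KL}(w)=K(\theta_0,\hat\theta_w)$, where

$$
K(\alpha,\theta)=2\phi^{-1}\sum_{i=1}^n\{b(\theta_i)-b(\alpha_i)-b'(\alpha_i)(\theta_i-\alpha_i)\}.
$$

### 2.1. Weight Choice

With $\mathbf k=(k_1,\ldots,k_S)^\top$ and a nonrandom $\lambda_n\ge0$, the criterion of ZYZL is

$$
\mathcal G(w)=2\phi^{-1}\sum_{i=1}^n\{b(\hat\theta_{w,i})-y_i\hat\theta_{w,i}\}+\lambda_nw^\top\mathbf k. \tag{2}
$$

Let $\hat w$ be any minimizer over $\mathcal W$. Asymptotic optimality means that

$$
\frac{\mathrm{KL}(\hat w)}{\inf_{w\in\mathcal W}\mathrm{KL}(w)}\to1\quad\text{in probability.} \tag{3}
$$

Under our conditions, all the MLEs exist with probability tending to one; see Appendix A2.

## 3. Asymptotic Optimality

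Let the quasi-true value $\theta_s^*$ minimize $K(\theta_0,\cdot)$ over $V_s\cap\Theta^n$. Define

$$
A_s=K(\theta_0,\theta_s^*),\qquad 
\xi_n=\inf_{w\in\mathcal W}K\Big(\theta_0,\sum_sw_s\theta_s^*\Big),\qquad 
\rho_n=\min_s(A_s+k_s).
$$

The candidates are *nested* if $V_1\subsetneq\cdots\subsetneq V_S$ and $k_S=k$. In that case $\xi_n=A_S<\rho_n$, and $\rho_n$ can diverge even when $\xi_n=0$.

Conditions C.1–C.4 are stated in Appendix A1. In brief:

- C.1 keeps the coordinates of $\theta_0$ and of the $\theta_s^*$ in a compact set.
- C.2 makes the leverages of $X$ small.
- C.3 asks for leverages $O(k_s/n)$ in candidate $s$, and for $k=O(n/\log^6n)$.
- C.4 restricts the family, admitting the normal, logistic, and Poisson cases. It also asks that $k=o(n^{3/4})$ or that the fitted canonical parameters be $o_p(n/k)$.

**Theorem 1.** *Let the candidates be nested and let Conditions C.1 and C.3 hold. If*

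$$
\min(S,\log n)+\frac{k^3}{n^2}+(\lambda_n-2)^2k=o(\rho_n), \tag{4}
$$

*then (3) holds. Moreover, $\inf_w\mathrm{KL}(w)/\rho_n$ lies between two positive constants with probability tending to one.*

For $\lambda_n=2$, fixed $S$, and $k=O(n^{2/3})$, requirement (4) is just $\rho_n\to\infty$. If all $k$ nested models are averaged, it is enough that $\rho_n/\log n\to\infty$. For larger $k$, the term $k^3/n^2$ matters, but a slightly heavier penalty removes it.

**Theorem 2.** *Let the candidates be nested and let Conditions C.1, C.3, and C.4 hold. Suppose that $\lambda_n\to2$ and $n(\lambda_n-2)/k\to\infty$, as is the case for $\lambda_n=2+1/\log n$. If $\min(S,\log n)=o(\rho_n)$, then the conclusions of Theorem 1 hold.*

The next result places no restriction on the number of candidates or on how they are related.

**Theorem 3.** *If Conditions C.1 and C.2 hold and $(1+\lambda_n)k=o(\xi_n)$, then (3) holds.*

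**Remark 1.** ZYZL assume $\lambda_n=O(n^{1/2})$ and $kn^{1/2}=o(\xi_n)$, which imply the rate condition of Theorem 3. For bounded $\lambda_n$, Theorem 3 gains a factor $n^{1/2}$. Its proof adapts the projection argument used for linear aggregation by Rigollet (2012). That proof also shows that the full model, if it is a candidate, has loss $\xi_n+O_p(k)$. The full model is therefore already optimal when $k=o(\xi_n)$. Theorems 1 and 2 go beyond this regime.

**Remark 2.** The following example shows the size of the improvement. Consider logistic or Poisson regression with $n$ a power of two and $\theta_{0,i}=f(i/n)$, where $f'$ is continuous and positive on $[0,1]$. Divide $\{1,\ldots,n\}$ into $s$ intervals by repeatedly halving a longest one. Let $V_s$ consist of the vectors constant on these intervals, for $s\le S=k=O(n/\log^6n)$.

The quasi-true and fitted means are interval averages, so C.1–C.4 hold. Also $A_s\asymp n/s^2$, which gives $\xi_n\asymp n/k^2$ and $\rho_n\asymp n^{1/3}+n/k^2$. The rate conditions become:

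| Result | Penalty factor | Admissible dimension |
|---|---|---|
| ZYZL, ignoring their restriction on $S$ | $2$ | $k=o(n^{1/6})$ |
| Theorem 3 | $2$ | $k=o(n^{1/3})$ |
| Theorem 1 | $2$ | $k=o(n^{7/9})$ |
| Theorem 2 | $2+1/\log n$ | $k=O(n/\log^6n)$ |

Only the last two rows admit models of the best dimension, which has order $n^{1/3}$.

**Remark 3.** The term $k^3/n^2$ comes from the nonlinearity of the MLE, and it is absent from the least squares bounds of Peng, Li, and Yang (2025) and Peng (2026). The boundary $k\asymp n^{2/3}$ is familiar from likelihood ratio statistics (Portnoy 1988). Raising Akaike's penalty slightly is also an established idea in model selection (Hurvich and Tsai 1989).

## 4. Sharpness of the Conditions

**Theorem 4.** *Let $k\to\infty$ and $k=O(n/\log^6n)$ along a sequence of sample sizes, and fix $M>0$. In each case below there is an example satisfying Conditions C.1–C.4 with the stated property.*

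*(i) Logistic regression, two nested candidates. Suppose that $k_1\mid k$, $k\mid n$, $k_1\to\infty$, and $k_1=O(k^3/n^2)$. Let $\lambda_n=2+2\gamma k/n$ with fixed $\gamma\in[0,1)$. Then $\rho_n=k_1$ and*

$$
\frac{\mathrm{KL}(\hat w)}{\inf_w\mathrm{KL}(w)}=1+\{(1-\gamma)^2+o_p(1)\}\frac{k^3}{n^2\rho_n}.
$$

*(ii) Poisson regression, three candidates. Suppose that $4(k-2)\mid n$ and $\lambda_n\le5$. Then $\xi_n=Mk$ and, for some $c>0$, the ratio in (3) exceeds $1+c$ with probability tending to one.*

*(iii) Normal regression, two nested candidates. Suppose that $k\mid n$, $(1+\lambda_n)k=O(n)$, and $\liminf|\lambda_n-2|>0$. Then $\xi_n=M(1+\lambda_n)k$, and the ratio in (3) behaves as in (ii).*

Part (i) with $\gamma=0$ shows that $k^3/n^2$ cannot be reduced in Theorem 1. With $\gamma>0$, it shows that an increase of $\lambda_n$ of order at least $k/n$ is needed in Theorem 2. Part (iii) shows that $\lambda_n\to2$ is needed there as well. In particular, $\lambda_n=\log n$ does not enjoy the same guarantee.

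Parts (ii) and (iii) together show that the threshold of Theorem 3 is sharp, including at $\lambda_n=2$. Part (ii) also shows that Theorems 1 and 2 are false without nesting. In that example the biases of two models cancel, while Takeuchi's (1976) trace for the third is asymptotically three times its dimension.

## 5. Concluding Remarks

Under our regularity conditions, the dimension threshold for criterion (2) with $\lambda_n=2$ is $k$ for arbitrary candidates, measured against $\xi_n$. For nested candidates it is $k^3/n^2$, measured against $\rho_n$. Under C.4, a penalty factor slightly above 2 removes the latter threshold.

We have not shown that the term $\min(S,\log n)$, the power of the logarithm in C.3, or Condition C.4 is necessary. Unknown dispersion, orderings chosen from the same data, and mixed-effects models are not covered.

## Appendices

### A1. Assumptions

Let $P$ and $P_s$ be the orthogonal projections onto the column spaces of $X$ and $X_s$. Constants do not depend on $n$, $s$, or $w$.

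**Condition C.1.** A fixed compact interval $\mathcal I\subset\Theta$ contains all coordinates of $\theta_0,\theta_1^*,\ldots,\theta_S^*$.

**Condition C.2.** $\min(k,\log n)\max_iP_{ii}\to0$.

**Condition C.3.** $\max_i(P_s)_{ii}\le Ck_s/n$ for every $s$, and $k\log^6n=O(n)$.

**Condition C.4.** (a) $\Theta=\mathbb R$ and $|b'''|\le Cb''$. (b) Either $k=o(n^{3/4})$ or $\max_s\|\hat\theta_s\|_\infty=o_p(n/k)$.

For nested candidates, C.3 implies C.2. Conditions C.1–C.3 involve no estimator. They take the place of the regularity conditions of ZYZL, but are not implied by them. Condition C.4(a) is the self-concordance property used by Bach (2010).

### A2. Preliminaries

Replacing $(y,b)$ by $(y/\phi,b/\phi)$, we take $\phi=1$. Scalar functions act on vectors coordinatewise. For vectors $u_1,\ldots,u_S$, write $u_w=\sum_sw_su_s$. Put

$$
\mu=b'(\theta_0),\quad \epsilon=y-\mu,\quad a_s=\theta_s^*-\theta_0,\quad g_s=b'(\theta_s^*)-\mu .
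$$

The letters $c,C$ denote positive constants. Inequalities between random quantities hold simultaneously for all $s$ and $w$, on an event whose probability tends to one. All $o_p$ and $O_p$ terms are uniform in $s$ and $w$.

**Divergence bounds.** Direct calculation gives

$$
K(\alpha,\theta)=K(\alpha,\vartheta)+K(\vartheta,\theta)+2\{b'(\vartheta)-b'(\alpha)\}^\top(\theta-\vartheta) \tag{A.1}
$$

and, with a random $c_n$ that does not depend on $w$,

$$
\mathcal G(w)-c_n=\mathrm{KL}(w)+\lambda_nw^\top\mathbf k-2\epsilon^\top(\hat\theta_w-\theta_0). \tag{A.2}
$$

Let $\psi(x)=x^2$ for $|x|\le1$ and $\psi(x)=2|x|-1$ otherwise, and set $\Psi(v)=\sum_i\psi(v_i)$. This function is convex, and $\Psi(u+v)\le2\Psi(u)+2\Psi(v)$. Splitting the coordinates according to whether $|v_i|\le1$ gives

$$
|u^\top v|\le\|u\|\Psi(v)^{1/2}+\|u\|_\infty\Psi(v). \tag{A.3}
$$

Choose $\delta_0>0$ so that the closed $2\delta_0$-neighborhood $\mathcal I'$ of $\mathcal I$ lies in $\Theta$. For $\alpha\in(\mathcal I')^n$ and $\theta\in\Theta^n$,

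$$
c\Psi(\theta-\alpha)\le K(\alpha,\theta)\le2(\theta-\alpha)^\top\{b'(\theta)-b'(\alpha)\}. \tag{A.4}
$$

The lower bound holds because $b''\ge c$ on a neighborhood of $\mathcal I'$. The upper bound equals $K(\alpha,\theta)+K(\theta,\alpha)$. If also $\theta\in(\mathcal I')^n$, then $K(\alpha,\theta)\asymp\|\theta-\alpha\|^2$. In particular,

$$
\|a_s\|^2\asymp A_s\le Cn,\qquad \|g_s\|^2\le CA_s,\qquad g_s^\top a_s\ge A_s/2. \tag{A.5}
$$

**Probability tools.** By C.1, the $\epsilon_i$ are uniformly subexponential. Write $|Z|_p=(E|Z|^p)^{1/p}$. We use four known inequalities, with $p\ge2$ and nonrandom $u$ and $Q$.

- **(T1)** Bernstein's inequality: $|u^\top\epsilon|_p\le C(\sqrt p\|u\|+p\|u\|_\infty)$.
- **(T2)** Whittle (1960, Theorem 2): $|\epsilon^\top Q\epsilon-E\epsilon^\top Q\epsilon|_4\le C\|Q\|_F$.
- **(T3)** Billingsley (1999, Theorem 10.2): let $Z_0=0$ and $0=\tau_0\le\cdots\le\tau_J$, with $|Z_t-Z_s|_4^2\le\tau_t-\tau_s$ for $s\le t$. Then $\Pr(\max_s|Z_s|\ge x)\le C\tau_J^2/x^4$. Hence $E\max_sZ_s^2\le C\tau_J$.
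- **(T4)** Boucheron et al. (2005, Theorem 2), with Jensen's inequality: let $F=F(\epsilon)$, and let $F^{(j)}$ result from replacing $\epsilon_j$ by an independent copy. Then $|F-EF|_p\le C\sqrt p\,\big|\{\sum_j(F^{(j)}-F)^2\}^{1/2}\big|_p$.

**Existence.** For $\alpha\in\Theta^n$, the function $K(\alpha,\cdot)$ is strictly convex and has compact sublevel sets in $\Theta^n$. Here we use that $b$ diverges at any finite endpoint of $\Theta$, by Fatou's lemma. Thus $\theta_s^*$ exists and is unique.

Let $\bar h=\max_iP_{ii}$. We have $\|P\epsilon\|^2=O_p(k)$ and $\|P\epsilon\|_\infty\le\bar h^{1/2}\|P\epsilon\|$. By (T1), also $\|P\epsilon\|_\infty=O_p\{(\bar h\log n)^{1/2}+\bar h\log n\}$. So C.2 gives $\|P\epsilon\|_\infty=o_p(1)$.

With probability tending to one, therefore, $\mu+P\epsilon=b'(\alpha)$ for some $\alpha\in\Theta^n$. On each $V_s$, minus twice the log-likelihood then equals $K(\alpha,\cdot)$ up to a constant, so every MLE exists. The normal equations are

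$$
v^\top g_s=0,\qquad v^\top\{b'(\hat\theta_s)-b'(\theta_s^*)\}=v^\top\epsilon\qquad(v\in V_s). \tag{A.6}
$$

### A3. Expansion of the Candidate Estimators

Let $D_0=\mathrm{diag}\{b''(\theta_0)\}$ and $D_s=\mathrm{diag}\{b''(\theta_s^*)\}$. Define

$$
H_s=X_s(X_s^\top D_sX_s)^{-1}X_s^\top,\qquad H_s^0=X_s(X_s^\top D_0X_s)^{-1}X_s^\top,
$$

$$
z_s=H_s\epsilon,\qquad z_s^0=H_s^0\epsilon,\qquad \tilde\theta_s=\theta_s^*+z_s,\qquad r_s=\hat\theta_s-\tilde\theta_s .
$$

Write $h=k/n$, $h_s=k_s/n$, $x_s=k_s/\sqrt n$, and $R_w=\sum_sw_s(x_s^2+x_s)$. Note that $x_s^2\le hk_s$ and $x_s\le\sqrt{k_s}$.

**Lemma 1.** *Assume C.1–C.3 and $S\le n$. Then:*

*(a) $\|z\|_\infty\le C(h_s\log n)^{1/2}$ and $\|z\|_4^4\le C(x_s^2+x_s)$ for $z\in\{z_s,z_s^0\}$.*

*(b) $\Psi(r_s)+K(\tilde\theta_s,\hat\theta_s)\le C(x_s^2+x_s)$ and $|\epsilon^\top r_s|\le C(x_s^2+\sqrt{k_s})$.*

*(c) $\|z_s-z_s^0\|^2+|\epsilon^\top(z_s-z_s^0)|\le C(1+x_s)\sqrt{A_s}$.*

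*(d) For $\alpha\in\mathcal I^n$,*

$$
K(\alpha,\tilde\theta_w)-K(\alpha,\hat\theta_w)\le C\big(\|\tilde\theta_w-\alpha\|R_w^{1/2}+R_w\big).
$$

*If $w$ is a vertex of $\mathcal W$, or if C.4(a) holds, the same bound holds for the absolute difference.*

*Proof.* (a) Let $H\in\{H_s,H_s^0\}$ and $z=H\epsilon$. Since $0\preceq H\preceq CP_s$, we have $\|H\|\le C$, $|H_{ij}|\le Ch_s$, and $\sum_jH_{ij}^2\le Ch_s$. Take $p=\log n$. By (T1), the $L^{4p}$ norm of $\|z\|_\infty$ is at most $C(h_s\log n)^{1/2}$.

Consider $F=\sum_ic_iz_i^d$, where $d\in\{3,4\}$ and the $c_i$ are nonrandom and bounded. We have $Ez_i^4\le Ch_s^2$ and $|Ez_i^3|\le C\sum_j|H_{ij}|^3\le Ch_s^2$. Hence $|EF|\le Cx_s^2$.

Let $e_j$ be the change in $\epsilon_j$ when it is resampled, and let $e_*=\max_j|e_j|$. Then $|e_*|_{4p}\le C\log n$. By Taylor's formula,

$$
\Big|F^{(j)}-F-d\,e_j\sum_iH_{ij}c_iz_i^{d-1}\Big|\le Ch_se_*^2(\|z\|_\infty+h_se_*)^{d-2}.
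$$

Consequently,

$$
\Big\{\sum_j(F^{(j)}-F)^2\Big\}^{1/2}\le C\sqrt n\big\{e_*\|z\|_\infty^{d-1}+h_se_*^2(\|z\|_\infty+h_se_*)^{d-2}\big\}.
$$

Hölder's inequality and (T4) give

$$
|F-EF|_p\le C\sqrt n\,(h_s\log n)^{(d-1)/2}\log^{3/2}n .
$$

By C.3, this is at most $Cx_s$ for $d=4$ and at most $C\sqrt{k_s}$ for $d=3$. Now use $\Pr\{|Z|>\exp(2)|Z|_p\}\le n^{-2}$ and a union bound over $s$. This proves (a), and also

$$
\Big|\sum_ib'''(\theta_{s,i}^*)z_{s,i}^3\Big|\le C(x_s^2+\sqrt{k_s}). \tag{A.7}
$$

(b) We omit the index $s$. By (a), we may assume $\|z\|_\infty\le\delta_0$. Put

$$
\Delta=b'(\hat\theta)-b'(\tilde\theta),\qquad q=b'(\tilde\theta)-b'(\theta^*)-Dz .
$$

Then $q_i=b'''(\theta_i^*)z_i^2/2+O(|z_i|^3)$. For $v\in V_s$ we have $v^\top Dz=v^\top\epsilon$, so (A.6) gives $v^\top(\Delta+q)=0$.

Taking $v=r$ and using (A.3) and (A.4), we obtain

$$
c\Psi(r)\le r^\top\Delta=-r^\top q\le\|q\|\Psi(r)^{1/2}+\|q\|_\infty\Psi(r).
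$$

Since $\|q\|_\infty\to0$, both $\Psi(r)$ and $r^\top\Delta$ are at most $C\|q\|^2\le C\|z\|_4^4$. The first claim follows from (a) and (A.4).

Taking $v=z$ gives

$$
\epsilon^\top r=z^\top Dr=z^\top(Dr-\Delta)-z^\top q .
$$

If $|r_i|\le\delta_0$, then $|D_{ii}r_i-\Delta_i|\le C(|z_i|+|r_i|)|r_i|$ and $r_i^2\le Cr_i\Delta_i$. If $|r_i|>\delta_0$, then $|\Delta_i|\ge c$, so $|D_{ii}r_i-\Delta_i|\le Cr_i\Delta_i$. In both cases,

$$
|z_i(D_{ii}r_i-\Delta_i)|\le C(z_i^4+r_i\Delta_i).
$$

Thus $\epsilon^\top r=-\sum_ib'''(\theta_i^*)z_i^3/2+O(\|z\|_4^4)$. Part (a) and (A.7) give the second claim.

(c) We have $z_s-z_s^0=H_s^0(D_0-D_s)z_s$ and $|(D_0-D_s)_{ii}|\le C|a_{s,i}|\le C$. Therefore

$$
\|z_s-z_s^0\|^2\le C\|a_s\|\|z_s\|_4^2,\qquad |\epsilon^\top(z_s-z_s^0)|\le C\|a_s\|\|z_s\|_4\|z_s^0\|_4 .
$$

Apply (a).

(d) Use (A.1) with $\vartheta=\tilde\theta_w$ and $\theta=\hat\theta_w$. By convexity, $\Psi(r_w)\le CR_w$, so (A.3) bounds the cross term as required. The term $K(\tilde\theta_w,\hat\theta_w)$ is nonnegative, which proves the first claim. At a vertex, (b) bounds this term by $CR_w$.

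Under C.4(a), $b''(t+x)\le Cb''(t'+x)$ for all $t,t'\in\mathcal I'$ and $x\in\mathbb R$. Hence, by convexity,

$$
K(\tilde\theta_w,\hat\theta_w)\le\sum_sw_sK(\tilde\theta_w,\tilde\theta_w+r_s)\le C\sum_sw_sK(\tilde\theta_s,\hat\theta_s)\le CR_w.\qquad\square
$$

### A4. Two Lemmas for Nested Candidates

Write $\rho=\rho_n$ and $\ell=\min(S,\log n)$. Throughout this section the candidates are nested, C.1 and C.3 hold, and $\ell=o(\rho)$. In particular, $\rho\to\infty$. Fix $m$ with $A_m+k_m=\rho$.

For $s\le t$ we have $a_s-a_t\in V_t$. So (A.1) and (A.6) give

$$
g_t^\top a_s=g_t^\top a_t,\qquad A_s-A_t=K(\theta_t^*,\theta_s^*)\asymp\|a_s-a_t\|^2. \tag{A.8}
$$

The second relation is the usual Pythagorean identity for KL projections.

Let $\langle u,v\rangle_0=u^\top D_0v$. Its norm $\|\cdot\|_0$ is equivalent to the Euclidean norm. The orthogonal projection onto $V_s$ in this inner product is $\Pi_s=H_s^0D_0$, and $z_s^0=\Pi_sD_0^{-1}\epsilon$. Put $\chi_s=\epsilon^\top z_s^0$. Then $E\chi_s=k_s$ and $\langle z_s^0,z_t^0\rangle_0=\chi_{s\wedge t}$.

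For nonrandom $u$, (T1) and (T3) with $\tau_s=C\|\Pi_sD_0^{-1}u\|_0^2$ give

$$
\max_s|u^\top z_s^0|=O_p(\|u\|). \tag{A.9}
$$

Define

$$
\nu_w^2=\sum_{s,t}w_sw_tk_{s\wedge t}=\sum_{j=1}^k\Big(\sum_{s:k_s\ge j}w_s\Big)^2,\qquad N_w=\|a_w\|+\nu_w+\sqrt\rho .
$$

Write $w(\mathcal B)=\sum_{s\in\mathcal B}w_s$. At most $C\ell$ of the blocks $\mathcal B_j=\{s:2^j\le k_s<2^{j+1}\}$ are nonempty, and $\sum_j2^jw(\mathcal B_j)^2\le\nu_w^2$. The Cauchy–Schwarz inequality gives

$$
w^\top\mathbf k\le\sqrt k\,\nu_w,\qquad \sum_sw_s\sqrt{k_s}\le C\sqrt\ell\,\nu_w. \tag{A.10}
$$

Cumulative weights and maximal inequalities along an ordered family are familiar from the linear theory (Kneip 1994; Peng, Li, and Yang 2025). Steps 1 and 2 below deal with the nonlinearity.

**Lemma 2.** *For any nonrandom $Q=Q_n$ with bounded spectral norm,*

$$
|\epsilon^\top Qa_w|+\sum_sw_s\big\{(1+x_s)\sqrt{A_s}+\sqrt{k_s}+|\chi_s-k_s|\big\}=o_p(\sqrt\rho)\,N_w .
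$$

*Proof.* Let $\eta\in(0,1)$ be a small constant and put $T=\max(\rho,\eta n/\rho)$. Divide the candidates into

$$
\mathcal L=\{s:A_s\le\rho\},\qquad \mathcal M=\{s:\rho<A_s\le T\},\qquad \mathcal F=\{s:A_s>T\}.
$$

By (A.8), $A_s$ is nonincreasing. Thus $\mathcal F=\{1,\ldots,f\}$ for some $f\ge0$. If $s\notin\mathcal L$, then $s<m$, and so $s\le k_s\le\rho$.

*Step 1: the set $\mathcal M$.* Until $\eta$ is fixed, constants do not depend on it. For $v=\Pi_sa_s$, (A.6) and Taylor's formula give

$$
\|v\|_0^2=v^\top(D_0a_s-g_s)\le C\|v\|_\infty A_s\le C\sqrt{h_s}\,\|v\|_0A_s .
$$

If $s\in\mathcal M$, then $T=\eta n/\rho$ and $h_s\le\eta/T$. Therefore $\|\Pi_sa_s\|_0\le C(\eta/T)^{1/2}A_s$.

Put $\bar a_s=a_s-\Pi_sa_s$. For small $\eta$ we have $\|\bar a_s\|_0^2\ge cA_s$ on $\mathcal M$. For $s\le t$, both $a_s-\bar a_t$ and $\bar a_s-\bar a_t$ lie in $V_t$, so

$$
\langle a_s,\bar a_t\rangle_0=\langle\bar a_s,\bar a_t\rangle_0=\|\bar a_t\|_0^2 .
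$$

Let $\mathcal M_j=\{s\in\mathcal M:2^{-j-1}T<A_s\le2^{-j}T\}$ for $j\ge0$. At most $C\ell$ of these sets are nonempty. Put

$$
\beta^2=\sum_j2^{-j}T\,w(\mathcal M_j)^2,\qquad u=\sum_{s\in\mathcal F}w_sa_s,\qquad \bar u=\sum_{s\in\mathcal M}w_s\bar a_s .
$$

The inner product identities give $\|\bar u\|_0^2\ge c\beta^2$ and $\langle u,\bar u\rangle_0\ge0$. By Cauchy–Schwarz,

$$
\sum_{s\in\mathcal M}w_s\|\Pi_sa_s\|_0\le C\sqrt{\eta T}\sum_j2^{-j}w(\mathcal M_j)\le C\sqrt\eta\,\beta .
$$

It follows that

$$
c(\|u\|+\beta)\le\|u+\bar u\|_0\le\|a_w\|_0+C\sqrt\rho+C\sqrt\eta\,\beta .
$$

Fixing $\eta$ small enough, we obtain $\|u\|+\beta\le CN_w$.

*Step 2: the set $\mathcal F$.* Put $\omega=1+\min(\rho,n/\rho)$, so that $n/T\le C\omega$. We claim that, for a constant $\kappa\in(0,1/2)$,

$$
\sum_{s\in\mathcal F}w_s\sqrt{A_s}\le C\omega^\kappa\|u\|. \tag{A.11}
$$

Let $W_t=\sum_{s\le t}w_s$ and $Y_t=\|u\|+\sum_{t<s\le f}w_s\sqrt{A_s}$. We may assume $W_f>0$. For $1\le t\le f$, (A.8) gives

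$$
g_t^\top u=W_t\,g_t^\top a_t+\sum_{t<s\le f}w_s\,g_t^\top a_s .
$$

By (A.5), there is a constant $C_1$ with $W_t\sqrt{A_t}\le C_1Y_t$. Hence $Y_{t-1}\le Y_t(1+C_1w_t/W_t)$ whenever $W_t>0$. Since $(1+C_1x)(1-x)^{C_1}\le1$ on $[0,1]$, the sequence $Y_tW_t^{C_1}$ is nondecreasing.

Given $\tau\in(0,1]$, let $t$ be the first index with $W_t\ge\tau W_f$. Then

$$
\sum_{t\le s\le f}w_s\sqrt{A_s}\le Y_{t-1}\le(1+C_1)Y_t\le(1+C_1)\tau^{-C_1}\|u\|.
$$

Because $W_f\sqrt T\le C_1\|u\|$, we also have

$$
\sum_{s<t}w_s\sqrt{A_s}\le C\tau W_f\sqrt n\le C\tau\sqrt\omega\,\|u\|.
$$

The choice $\tau=\omega^{-1/(2C_1+2)}$ proves (A.11) with $\kappa=C_1/(2C_1+2)$.

*Step 3: the deterministic terms.* Steps 1 and 2 give

$$
\sum_sw_s\sqrt{A_s}\le C(\sqrt\ell+\omega^\kappa)N_w=o(\sqrt\rho)N_w .
$$

By (A.10), $\sum_sw_s\sqrt{k_s}=o(\sqrt\rho)N_w$ and $\sum_{s\in\mathcal L}w_sx_s\sqrt{A_s}\le\sqrt{\rho h}\,\nu_w=o(\sqrt\rho)N_w$.

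Let $h'=\min(k,\rho)/n$. For $s\notin\mathcal L$ we have $x_s\le\sqrt{\rho h'}$. Also $\omega\le2/h'$ and $h'\ell\to0$. Thus

$$
\sum_{s\notin\mathcal L}w_sx_s\sqrt{A_s}\le C\sqrt\rho\,\big\{\sqrt{h'\ell}+(h')^{1/2-\kappa}\big\}N_w=o(\sqrt\rho)N_w .
$$

*Step 4: the random terms.* Take the candidates in reverse order. By (T1), (A.5), and (A.8), we may apply (T3) with times $CA_s$. This gives

$$
E\max_{s:A_s\le x}(\epsilon^\top Qa_s)^2\le Cx\qquad(x>0).
$$

So $\mathcal L$ contributes $O_p(\sqrt\rho)$ to $\epsilon^\top Qa_w$. By Cauchy–Schwarz over the nonempty $\mathcal M_j$, the set $\mathcal M$ contributes $O_p(\sqrt\ell)\beta$.

Since $f\le\rho$, (T1) gives $\max_{s\in\mathcal F}|\epsilon^\top Qa_s|/\sqrt{A_s}=O_p(\log\rho)$. By (A.11), $\mathcal F$ contributes $O_p(\rho^\kappa\log\rho)N_w$. All three contributions are $o_p(\sqrt\rho)N_w$.

Finally, $\|H_t^0-H_s^0\|_F^2\le C|k_t-k_s|$ and $\|H_s^0\|_F^2\le Ck_s$. By (T2) and (T3), $E\max_{s\in\mathcal B_j}(\chi_s-k_s)^2\le C2^j$. Cauchy–Schwarz then gives $\sum_sw_s|\chi_s-k_s|=O_p(\sqrt\ell)\nu_w$. $\square$

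**Lemma 3.** *Let $U_w=\tilde\theta_w-\theta_0=a_w+z_w$ and $\bar U_w=a_w+z_w^0$. Then $\|U_w-\bar U_w\|=o_p(1)N_w$ and $cN_w\le\|U_w\|\le CN_w$.*

*Proof.* The first claim follows from Jensen's inequality, Lemma 1(c), and Lemma 2. It remains to bound $\bar U_w$. By Lemma 2,

$$
\big|\|z_w^0\|_0^2-\nu_w^2\big|\le2\sum_sw_s|\chi_s-k_s|=o_p(1)N_w^2. \tag{A.12}
$$

This gives the upper bound.

For the lower bound, note that $\|\Pi_mz_s^0\|_0^2\le\chi_m\le2\rho$. Also $\|(I-\Pi_m)a_s\|_0\le\|a_{s\vee m}\|_0\le C\sqrt\rho$. Therefore $\|a_w\|_0\le\|\bar U_w\|_0+C\sqrt\rho$. Together with $z_w^0=\bar U_w-a_w$ and (A.12), this yields

$$
N_w\le C(\|\bar U_w\|+\sqrt\rho).
$$

It now suffices to prove $\|\bar U_w\|\ge c\sqrt\rho$. We may restrict attention to $w$ with $\|\bar U_w\|\le\sqrt\rho$, for which $N_w\le C\sqrt\rho$. Let $t$ be the number of candidates with $k_s<\rho/2$. Put $\pi=\sum_{s>t}w_s$, and let $\pi_0\in(0,1)$ be a small constant.

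Suppose $\pi\le\pi_0$. Then $t\ge1$ and $A_t>\rho/2$. By (A.5), (A.8), and (A.9),

$$
g_t^\top\bar U_w\ge(1-\pi_0)A_t/2-C\pi_0A_t-O_p(\sqrt{A_t})\ge A_t/4 .
$$

Hence $\|\bar U_w\|\ge c\sqrt{A_t}\ge c\sqrt{\rho/2}$.

Suppose $\pi>\pi_0$. Then $t<S$, and (T2) gives $\chi_{t+1}\ge k_{t+1}/2\ge\rho/4$. Lemma 2 with $Q=\Pi_{t+1}$ gives

$$
\langle z_{t+1}^0,\bar U_w\rangle_0=\epsilon^\top\Pi_{t+1}a_w+\sum_sw_s\chi_{s\wedge(t+1)}\ge\pi_0\chi_{t+1}-o_p(\rho).
$$

Since $\|z_{t+1}^0\|_0^2=\chi_{t+1}$, we obtain $\|\bar U_w\|_0\ge\pi_0\sqrt\rho/4$. $\square$

### A5. Proof of Theorem 1

We have

$$
\epsilon^\top(\hat\theta_s-\theta_0)=\epsilon^\top a_s+\chi_s+\epsilon^\top(z_s-z_s^0)+\epsilon^\top r_s .
$$

Insert this into (A.2). Lemmas 1 and 2 give

$$
\big|\mathcal G(w)-c_n-\mathrm{KL}(w)-(\lambda_n-2)w^\top\mathbf k\big|\le Ch\,w^\top\mathbf k+o_p(1)N_w^2. \tag{A.13}
$$

By (A.10), $R_w\le h\,w^\top\mathbf k+o(1)N_w^2$. Lemma 1(d) gives $\mathrm{KL}(w)\ge c\|U_w\|^2-CR_w$. Hence, by Lemma 3,

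$$
N_w^2\le C\{\mathrm{KL}(w)+h\,w^\top\mathbf k\}. \tag{A.14}
$$

At the vertex $m$, both $N_w^2$ and $R_w$ are at most $C\rho$. Lemmas 1(d) and 3 therefore give

$$
\inf_w\mathrm{KL}(w)\le C\rho. \tag{A.15}
$$

Up to this point, the only part of (4) that has been used is $\ell=o(\rho)$.

By (A.10) and the rest of (4),

$$
(h+|\lambda_n-2|)\,w^\top\mathbf k\le(h+|\lambda_n-2|)\sqrt k\,N_w=o(1)N_w^2 .
$$

Thus (A.14) gives $\mathrm{KL}(w)\ge cN_w^2\ge c\rho$, and (A.13) gives

$$
\sup_w\frac{|\mathcal G(w)-c_n-\mathrm{KL}(w)|}{\mathrm{KL}(w)}=o_p(1).
$$

Comparing $\mathcal G$ at $\hat w$ and at a minimizer of $\mathrm{KL}$ proves (3). $\square$

### A6. Proof of Theorem 2

Put $\delta_n=\lambda_n-2$. Relations (A.13)–(A.15) remain valid. Since $\delta_n/h\to\infty$,

$$
\mathcal G(\hat w)-c_n\ge\{1-o_p(1)\}\mathrm{KL}(\hat w)+(\delta_n-Ch)\hat w^\top\mathbf k\ge\{1-o_p(1)\}\mathrm{KL}(\hat w). \tag{A.16}
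$$

We shall construct nearly optimal weights for which the extra penalty is negligible.

*Step 1: the remainders.* Let $\Lambda=1+\max_s\|r_s\|_\infty$. Since $r_s=P_sr_s$, applying (A.3) to the rows of $P_s$ gives

$$
\Lambda\le C\{1+h\max_s\Psi(r_s)\}\le C(1+k^3/n^2).
$$

Either alternative in C.4(b) therefore yields $\Lambda h=o_p(1)$. Also $\Lambda\ell/\sqrt n=o_p(1)$. Indeed, $\Lambda\le C$ when $k\le n^{2/3}$, and otherwise $\ell/\sqrt n\le h$ for large $n$.

From $\|r_s\|^2\le\Lambda\Psi(r_s)$, Lemma 1(b), and (A.10),

$$
\|r_w\|\le C\sqrt\Lambda\,\big(\sqrt h+n^{-1/4}\sqrt\ell\big)\nu_w=o_p(1)N_w .
$$

By (A.1) and Lemma 3,

$$
\mathrm{KL}(w)\ge\{1-o_p(1)\}K(\theta_0,\tilde\theta_w)\ge cN_w^2. \tag{A.17}
$$

Let $w^\circ$ minimize $\mathrm{KL}$. By (A.15) and (A.17), $\mathrm{KL}(w^\circ)\asymp\rho$ and $N_{w^\circ}\le C\sqrt\rho$.

*Step 2: removing the large models.* Let $B=\delta_n^{-1/2}$ and $\mathcal H=\{s:k_s>B\rho\}$. For large $n$, every $s\in\mathcal H$ exceeds $m$, so $A_s\le\rho$. Also

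$$
w^\circ(\mathcal H)\le\nu_{w^\circ}/\sqrt{B\rho}\le C/\sqrt B\to0 .
$$

Form $w'$ by moving the weight of $\mathcal H$ to candidate $m$. Then $w'^\top\mathbf k\le B\rho$, $\nu_{w'}\le\nu_{w^\circ}$, and $\|a_{w'}-a_{w^\circ}\|=o(\sqrt\rho)$. In particular, $N_{w'}\le C\sqrt\rho$.

Put $\zeta=\sum_{s\in\mathcal H}w_s^\circ z_s^0$. We have

$$
\bar U_{w^\circ}-\bar U_{w'}-\zeta=\sum_{s\in\mathcal H}w_s^\circ(a_s-a_m-z_m^0).
$$

Together with Lemma 3, this gives $\|U_{w^\circ}-U_{w'}-\zeta\|=o_p(\sqrt\rho)$.

Let $g=b'(\tilde\theta_{w'})-\mu$. Then $\|g\|\le C\sqrt\rho$, and Taylor's formula gives $\|g-D_0U_{w'}\|_1\le C\rho$. By Lemma 1(a), $\|\zeta\|_\infty=o_p(1)$. Therefore (A.1) yields

$$
K(\theta_0,\tilde\theta_{w^\circ})-K(\theta_0,\tilde\theta_{w'})\ge2g^\top(U_{w^\circ}-U_{w'})=2\langle U_{w'},\zeta\rangle_0+o_p(\rho).
$$

For $s\in\mathcal H$, the vector $U_{w'}-a_m$ lies in $V_s$. Thus

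$$
\langle U_{w'},z_s^0\rangle_0=\epsilon^\top(a_{w'}-a_m)+\sum_tw_t'\,\epsilon^\top H_t\epsilon+\langle a_m,z_s^0\rangle_0 .
$$

The first term is $o_p(\rho)$ by Lemma 2, the second is nonnegative, and the third is $O_p(\sqrt\rho)$ by (A.9). Hence

$$
K(\theta_0,\tilde\theta_{w'})\le K(\theta_0,\tilde\theta_{w^\circ})+o_p(\rho).
$$

Next, $R_{w'}\le hB\rho+o(\rho)=o(\rho)$. Lemma 1(d) and (A.17) now give $\mathrm{KL}(w')\le\mathrm{KL}(w^\circ)+o_p(\rho)$.

*Step 3: conclusion.* Since $(\delta_n+h)B\to0$, (A.13) gives

$$
\mathcal G(\hat w)-c_n\le\mathcal G(w')-c_n\le\mathrm{KL}(w^\circ)+o_p(\rho).
$$

Combining this with (A.16) and $\mathrm{KL}(w^\circ)\asymp\rho$ proves the theorem. $\square$

### A7. Proof of Theorem 3

Let $v=P\epsilon$, so that $\|v\|^2=O_p(k)$ and $\|v\|_\infty=o_p(1)$. By (A.4) and (A.6),

$$
c\Psi(\hat\theta_s-\theta_s^*)\le K(\theta_s^*,\hat\theta_s)\le2v^\top(\hat\theta_s-\theta_s^*).
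$$

By (A.3), all three quantities are at most $C\|v\|^2$, simultaneously for all $s$. Convexity of $\Psi$ then gives

$$
\xi_n\le C\Psi(a_w)\le C\,\mathrm{KL}(w)+C\|v\|^2 .
$$

Thus $\inf_w\mathrm{KL}(w)\ge c\xi_n$.

In (A.2) we may replace $\epsilon$ by $v$, after changing $c_n$ to another quantity $c_n'$ free of $w$. By (A.3) and (A.4),

$$
|\mathcal G(w)-c_n'-\mathrm{KL}(w)|\le\lambda_nk+C\|v\|\,\mathrm{KL}(w)^{1/2}+C\|v\|_\infty\mathrm{KL}(w)=o_p(1)\,\mathrm{KL}(w).
$$

This proves (3). $\square$

### A8. Proof of Theorem 4

*Part (i).* Take Bernoulli responses with $\theta_0=0$. Let $V_2$ consist of the vectors constant on $k$ equal groups. Obtain $V_1$ by merging these into $k_1$ equal groups. Then C.1–C.3 hold and $\rho_n=k_1$. The assumptions give $kh^2\to\infty$ and $\sqrt k+k_1=o(kh)$.

Here $z_s=4P_s\epsilon$ and $\|z_s\|_\infty=o_p(1)$. Coordinatewise,

$$
\hat\theta_s=2\,\mathrm{artanh}(z_s/2)=z_s+z_s^3/12+O(|z_s|^5),
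$$

so C.4 holds. On group $j$ we have $z_2=2\sqrt h\,Z_j$, where the $Z_j$ are independent standardized sums of $1/h$ random signs. They have bounded eighth moments, and $EZ_j^4=3-2h$. Therefore

$$
\epsilon^\top\hat\theta_2=\tfrac14z_2^\top\hat\theta_2=\sum_jZ_j^2+\{1+o_p(1)\}\frac h3\sum_jZ_j^4=k+\{1+o_p(1)\}kh .
$$

In the same way, $\epsilon^\top\hat\theta_1=O_p(k_1)$, $\|\hat\theta_s\|^2=\{4+o_p(1)\}k_s$, and $\|r_s\|^2\le C\|z_s\|_6^6=O_p(kh^2)$.

Let $L(t)$ be the loss at $w=(1-t,t)$. Since $b''(0)=1/4$, we have $L(0)=\{1+o_p(1)\}k_1$ and $L''(t)=\{2+o_p(1)\}k$ uniformly on $[0,1]$. Since $P_1(z_2-z_1)=0$,

$$
L'(0)=2(P_1\epsilon)^\top(r_2-r_1)=O_p\big(h\sqrt{k_1k}\big)=o_p(kh).
$$

Hence $\inf_tL(t)=L(0)-O_p(k_1h^2)$.

By (A.2), the criterion equals, up to a constant,

$$
L(t)-2\{1-\gamma+o_p(1)\}kh\,t,
$$

where the $o_p(1)$ term does not depend on $t$. Its minimizer is $\hat t=\{1-\gamma+o_p(1)\}h$. Thus $L(\hat t)=L(0)+\{(1-\gamma)^2+o_p(1)\}kh^2$, which proves (i).

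*Part (ii).* Split the observations into two halves. In the first half, let the Poisson means be $(1+\delta)/9$ and $(1-\delta)/9$ equally often. In the second half, let them all be $1/9$.

Let $v_1$ equal 1 on the first half and 3 on the second, and put $v_2=4\mathbf 1-v_1$. Divide the second half into $k-2$ equal groups. For each group, take a covariate that equals $1$ and $-1$ equally often on that group and vanishes elsewhere. Let $P_c$ project onto the span of these contrasts.

Candidates 1 and 2 use $v_1$ and $v_2$, respectively. Candidate 3 uses $v_1$ and all the contrasts. Since $(1/3-1/9)+3(1/27-1/9)=0$, the normal equations give

$$
\theta_1^*=\theta_3^*=-v_1\log3,\qquad\theta_2^*=-v_2\log3 .
$$

The vector $\bar\theta=(\theta_1^*+\theta_2^*)/2=-\mathbf 1\log9$ satisfies $X^\top\{b'(\bar\theta)-\mu\}=0$. By (A.1),

$$
\xi_n=K(\theta_0,\bar\theta)\asymp n\delta^2,\qquad \mathrm{KL}(w)=\xi_n+L(w),\quad\text{where } L(w)=K(\bar\theta,\hat\theta_w).
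$$

Choose $\delta\to0$ so that $\xi_n=Mk$. Conditions C.1–C.3 and C.4(a) then hold.

To check C.4(b), note that $\hat\theta_s-\theta_s^*$ is constant on the first half. The first display of Appendix A7, which needs only C.1 and C.2, gives $\Psi(\hat\theta_s-\theta_s^*)=O_p(k)$. So the fitted coefficients of $v_1$ and $v_2$ converge to $-\log3$. The score equation for a contrast coefficient $\beta_j$ then gives $\max_j|\sinh\hat\beta_j|\le C\|P_c\epsilon\|_\infty=o_p(1)$. Thus all fitted values are bounded.

We have $\|z_1\|+\|z_2\|=O_p(1)$ and $\epsilon^\top z_s=O_p(1)$ for $s=1,2$. Also $z_3=z_1+27P_c\epsilon$ and $\|P_c\epsilon\|^2=\{1+o_p(1)\}k/9$. Put $u=\theta_1^*-\theta_2^*$ and $\tau=w_1+w_3-1/2$. Then

$$
\|\tilde\theta_w-\bar\theta-\tau u-27w_3P_c\epsilon\|=O_p(1),
$$

where $P_cu=0$ and $\|u\|^2\asymp n$. Since $R_w=o(k)$, Lemma 1(d) gives

$$
c(n\tau^2+kw_3^2)-o_p(k)\le L(w)\le C(n\tau^2+kw_3^2)+o_p(k).
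$$

By (A.2) and Lemma 1(b), the criterion equals, up to a constant,

$$
L(w)-2\tau\epsilon^\top u-(6-\lambda_n)kw_3+o_p(k).
$$

Because $2|\tau\epsilon^\top u|\le cn\tau^2+O_p(1)$, this expression is at least $-6kw_3-o_p(k)$. At $w=(1/2-t_0,1/2,t_0)$, with $t_0>0$ a small constant, it is at most $-t_0k/2+o_p(k)$.

Hence $\hat w_3\ge t_0/13$, and so $L(\hat w)\ge ck$. On the other hand, $L(1/2,1/2,0)=o_p(k)$. This proves (ii).

*Part (iii).* Take normal responses with unit variance. Let $V_1$ contain the constants, let $V_2$ consist of the vectors constant on $k$ equal groups, and put $Q=P_2-P_1$. Write $\lambda=\lambda_n$. Choose $\theta_0=u+u'$ with

$$
Qu=u,\qquad P_2u'=0,\qquad \|u\|^2=(1+\lambda)k,\qquad\|u'\|^2=M(1+\lambda)k .
$$

Since $(1+\lambda)k=O(n)$, contrasts between and within groups achieve this with bounded entries. Conditions C.1–C.4 hold, and $\xi_n=\|u'\|^2$.

At $w=(1-t,t)$, the criterion equals $(1-t)^2\|Qy\|^2+\lambda(k-1)t$ up to a constant. Since $\|Qy\|^2=\{1+o_p(1)\}(2+\lambda)k$, its minimizer satisfies $1-\hat t=\lambda/(4+2\lambda)+o_p(1)$. Uniformly in $t$, the loss is

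$$
\xi_n+(1-t)^2(1+\lambda)k+t^2k+o_p\{(1+\lambda)k\}.
$$

The leading part is minimized at $1-t=1/(2+\lambda)$. The excess loss at $\hat t$ is therefore

$$
\frac{(\lambda-2)^2k}{4(2+\lambda)}+o_p\{(1+\lambda)k\}\ge c(1+\lambda)k .
$$

The smallest loss is at most $C(1+\lambda)k$, which proves (iii). $\square$
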